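# How Much Depth Can Cost Under Saturation: Non-Expanding Layers in the Maximum and Euclidean Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Is depth statistically cheap when no layer increases distances? Sonoda, Hashimoto, Ishikawa and Ikeda show that, on a compact state space, the covering numbers of such networks saturate in the depth. We study how large the variance can nevertheless be.

On the cube $[0,1]^m$, $m\ge3$, with the maximum metric, we construct two fixed non-expanding piecewise-linear layers for which the depth-$k$ class has Rademacher complexity of exact order $\min\{k,n\}^{1/2-1/m}/\sqrt n$. Their compositions attain the entropy $\varepsilon^{-m}$ of the whole Lipschitz class at the smallest depth that counting allows (Theorem 1).

For $m\ge6$ this is impossible in the Euclidean metric. Every finite or parametric family of Euclidean non-expanding layers has entropy at most $\varepsilon^{-s}$, up to logarithms of $k/\varepsilon$, where $s=m-1+14/(m+9)$ (Theorem 2). The exponent cannot be lowered below $m-1$. Thus Euclidean geometry saves one dimension, up to $O(1/m)$, however the layers are implemented.

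## 1 Introduction

Sonoda et al. (2025) model a deep network as a word in a family $F$ of self-maps of a metric space, followed by a readout. Their first condition for benign depth, P1, holds whenever the space is compact and the layers are non-expanding. The Arzelà–Ascoli theorem then bounds the covering numbers of the words independently of the depth. They associate P1 with variance at most logarithmic in the depth, and the September 2026 revision lists its variance profile as constant.

Saturation concerns one resolution at a time, whereas variance involves all resolutions. The step from one to the other is valid if the square root of the limiting entropy is integrable. For the class of all Lipschitz maps in dimension $m\ge3$ it is not. One might hope that the words in a small family of layers form a much smaller class, since a non-expanding layer cannot magnify a stored digit and two states that have met can never separate. We ask how far this improves the bound.

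In the maximum metric it gives no improvement. Two fixed layers can assign independent bits, at amplitude of order $\varepsilon$, to order $\varepsilon^{-m}$ cells of the cube. They use a constant number of layers per bit and no auxiliary coordinate. The variance is polynomial in the depth, and we determine it up to constants.

In the Euclidean metric there is a polynomial improvement for $m\ge6$. It holds for arbitrary non-expanding layers, without smoothness or piecewise-linear structure. The main tool is a monotone potential of Kneser–Poulsen type, which bounds the total motion at the boundary of a contracting point cloud.

## 2 Setting

### 2.1 Networks

Let $\mathcal X\subset\mathbb R^m$ be compact, with the Euclidean norm $|\cdot|$ or the maximum norm $\|\cdot\|_\infty$. For a family $F$ of self-maps of $\mathcal X$, the *word ball* $B(k,F)$ consists of the compositions of at most $k$ members of $F$. Put $\langle F\rangle=\bigcup_kB(k,F)$. For a class $H$ of readouts, the depth-$k$ class is $\mathcal H_k=H\circ B(k,F)$.

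Covering numbers $N(\cdot,\varepsilon)$ refer to the uniform metric. We call $F$ *non-expanding* if its members are 1-Lipschitz. We call it *parametric* if $\log N(F,\varepsilon)\le p\log(2/\varepsilon)$ for some $p$ and all $\varepsilon\le1$. Finite families are parametric.

### 2.2 Variance

As in Sonoda et al., the variance is measured by the Rademacher complexity

$$\mathfrak R_n(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}\frac1n\sum_{i=1}^n\sigma_ih(X_i),$$

where the $X_i$ are i.i.d. with law $P$ and the $\sigma_i$ are independent signs. Constants in $\lesssim$ and $\asymp$ never depend on $k$, $n$ or $\varepsilon$.

We use two classical facts. A uniformly bounded, uniformly Lipschitz class on an $m$-dimensional cube has entropy $O(\varepsilon^{-m})$ (Kolmogorov & Tikhomirov, 1959). Dudley's inequality states that, for every $a\ge0$,

$$\mathfrak R_n(\mathcal H)\le4a+\frac{12}{\sqrt n}\int_a^\infty\sqrt{\log N(\mathcal H,\varepsilon)}\,d\varepsilon.\tag{1}$$

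## 3 Main Results

### 3.1 The maximum metric

**Theorem 1 (Two layers attain the Lipschitz bound).** *Let $m\ge3$, and give $\mathcal X=[0,1]^m$ the maximum metric. Let $H$ consist of the single readout $x\mapsto x_m$, and let $P$ be uniform. There is a family $F$ of two non-expanding piecewise-linear maps such that, for all $k,n,1/\varepsilon$ larger than a constant depending on $m$,*

$$\log N(B(k,F),\varepsilon)\asymp\min\{k,\varepsilon^{-m}\},\qquad
\mathfrak R_n(\mathcal H_k)\asymp\frac{\min\{k,n\}^{1/2-1/m}}{\sqrt n}.\tag{2}$$

*The upper bounds hold for every $P$ and every finite $F$ with $\operatorname{Lip}\langle F\rangle<\infty$.*

*Moreover, for every learning algorithm there is a data distribution whose Bayes predictor lies in $\mathcal H_k$ and on which the expected excess absolute loss is at least a constant times the second rate in (2).*

See Appendix B for the proof. The same two maps serve for all $k$, $n$ and $\varepsilon$.

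### 3.2 The Euclidean metric

**Theorem 2 (Euclidean layers lose almost one dimension).** *Let $m\ge6$, and let $F$ be a parametric family of Euclidean non-expanding self-maps of a compact set $\mathcal X\subset\mathbb R^m$. Put*

$$s=m-1+\frac{14}{m+9}<m.$$

*Then, for all $k\ge1$ and $0<\varepsilon\le1$,*

$$\log N(B(k,F),\varepsilon)\lesssim\varepsilon^{-s}\log^{m+1}(2k/\varepsilon).\tag{3}$$

*Consequently, for affine readouts with bounded coefficients and every $P$,*

$$\mathfrak R_n(\mathcal H_k)\lesssim k^{1/2-1/s}(\log2k)^{(m+1)/2}/\sqrt n.\tag{4}$$

See Appendix C for the proof. Proposition 3 in Section 6 shows that (3) fails for every exponent below $m-1$.

*Remark 1.* Exact non-expansion is essential. For every $\kappa>0$ there is a finite family on a Euclidean box that has $\operatorname{Lip}\langle F\rangle\le1+\kappa$ and satisfies (2); see Appendix B.4.

## 4 Growth Rates Analysis

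### 4.1 Overview

Table 1: Worst cases over parametric families, ignoring logarithms. Every row satisfies P1.

| Layers | Entropy exponent at depth $\operatorname{poly}(1/\varepsilon)$ | Exponent of $k$ in the variance |
|---|---|---|
| Maximum metric, $\operatorname{Lip}F\le1$, $m\ge3$ | $m$ | $\frac12-\frac1m$ |
| Euclidean, $\operatorname{Lip}\langle F\rangle\le1+\kappa$, $m\ge3$ | $m$ | $\frac12-\frac1m$ |
| Euclidean, $\operatorname{Lip}F\le1$, $m\ge6$ | in $[m-1,\,s]$ | in $[\frac12-\frac2{m+1},\,\frac12-\frac1s]$ |

### 4.2 Writing without an auxiliary coordinate

The construction for Theorem 1 processes the cube in thin horizontal slices, starting from the top. A conical notch lowers selected cells of the current slice. Two folds then store the whole slice in a thin band, with notched and unnotched cells at different heights. Later folds reflect this band isometrically, so the bits survive.

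### 4.3 The Euclidean obstruction

A Euclidean non-expanding map cannot move an interior point without moving the points in a half-space behind it. Interior motion therefore has a limited total budget, and a random sample of the layers reproduces it.

Near the boundary, we replace the motion by orthogonal projections. The resulting errors add in squares. Our potential shows that, once nearby points are merged, few points accumulate a large error.

## 5 Optimal Depth

In the notation of Sonoda et al., Theorem 1 gives $\mathsf{var}(k,n)\asymp\sqrt{k^\gamma/n}$ with $\gamma=1-2/m$ for $k\le n$. Under P1 alone, the depth must therefore be balanced as in their regimes with polynomial variance.

Their teacher–student example uses strictly contractive layers to obtain exponentially decaying bias. This conclusion also fails at Lipschitz constant one. Take the layers of Theorem 1 and the teacher class $\mathcal C=\bigcup_k\mathcal H_k$. Appendix B provides more than $2^{k+1}>|\mathcal H_k|$ teachers at mutual distance $\gtrsim k^{-1/m}$. Hence

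$$\sup_{c\in\mathcal C}\inf_{h\in\mathcal H_k}\|c-h\|_\infty\gtrsim k^{-1/m}.$$

By Theorem 1 with $k\ge n$, no choice of depth or algorithm learns $\mathcal C$ faster than $n^{-1/m}$ in the worst case.

## 6 Example: Orthogonal ReLU Layers

Let $\mathcal X=[0,1]^m$. Let $F$ consist of the layers $x\mapsto\operatorname{clip}(Wx+b)$, with $W$ orthogonal and $|b|\le2\sqrt m$. Here $\operatorname{clip}$ applies $t\mapsto\min\{1,\max\{0,t\}\}$ to each coordinate. This family is parametric and Euclidean non-expanding.

**Proposition 3.** *Let $m\ge3$, and use the readout $x\mapsto x_1$. For small $\varepsilon$ and $k\ge C_m\varepsilon^{-(m+1)}$,*

$$\log N(\mathcal H_k,\varepsilon)\gtrsim\varepsilon^{-(m-1)}.$$

*For large $k$ and $n\ge k$, some $P$ satisfies $\mathfrak R_n(\mathcal H_k)\gtrsim k^{1/2-2/(m+1)}/\sqrt n$.*

See Appendix D for the proof. In particular, the variance under P1 can be polynomial in the Euclidean metric too, as soon as $m\ge4$.

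## 7 Conclusion

Saturation alone does not make depth cheap. In the maximum metric, two non-expanding layers are already as complex as counting and Lipschitz continuity permit. In the Euclidean metric, for $m\ge6$, the worst entropy exponent at polynomial depth drops to $m-1+O(1/m)$.

Two Euclidean questions remain open here. We do not determine whether the entropy exponent is exactly $m-1$, and we obtain no saving for $m\le5$. We also leave a gap between the variance exponents in the last row of Table 1.

## A Literature Overview

**Depth and capacity.** The closest work is Sonoda et al. For non-expanding parametric layers, its revision proves a variance bound of order $\sqrt{k\log k/n}$. Its matching lower bounds in the depth use growing packings at a fixed resolution, which P1 excludes. The VC lower bounds of Bartlett et al. (2019) use bit extraction, which relies on expansion. Bartlett et al. (2017) and Golowich et al. (2018) give norm-based bounds for particular architectures.

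**Lipschitz universality.** Anil et al. (2019), Goujon (2026) and Murari et al. (2026) prove universality of constrained networks whose width may grow. Murari et al. (2025) and González-Sanz et al. (2026) also work at fixed width. The former use three auxiliary coordinates, and both use real parameters. Cai (2024) approximates with a finite vocabulary of maps that are not required to be non-expanding.

**Borrowed tools.** The reduction to two generators adapts a device going back to Sierpiński (1935). The lift in Lemma 2 is the one used by Bezdek & Connelly (2002), and its derivative formula is modeled on that of Csikós (1998). The potential is a variant of the Wills functional, whose monotonicity under contractions was proved by Mourtada (2023). We also use Maurey's sampling argument (Pisier, 1981) and the stability estimate for sweeping processes (Moreau, 1977). The cap-by-cap schedule in Appendix D resembles that of Hanin & Sellke (2017).

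**This study.** Theorem 1 combines two fixed layers, non-expansion, optimal depth and the full dimension of the state space. To our knowledge, Theorem 2 is the first polynomial improvement on the Lipschitz entropy bound that holds for all parametric families of Euclidean non-expanding layers.

## B Proof of Theorem 1

Throughout the appendices, $d=m-1$.

### B.1 Independent bits give lower bounds

**Lemma 1.** *Let $V_1,\dots,V_N$ be disjoint nonempty sets, and suppose that $\mathcal H$ contains functions $G_\xi$ for $\xi\in\{0,1\}^N$. Suppose that $G_\xi=G^{\xi_i}$ on $V_i$, where $|G^1-G^0|\ge\mu$. Let $n\ge N$. Then:*

1. *$N(\mathcal H,\mu/3)\ge2^N$.*
2. *If $P(V_i)\gtrsim1/N$ for all $i$, then $\mathfrak R_n(\mathcal H)\gtrsim\mu\sqrt{N/n}$.*
3. *Every learner has expected excess absolute loss $\gtrsim\mu\sqrt{N/n}$ on some distribution whose Bayes predictor is one of the $G_\xi$.*

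*Proof.* The first claim is immediate.

For the second, Jensen's inequality lets us discard the sample points outside $\bigcup V_i$. Let $n_i$ be the number of points in $V_i$. Maximizing over each bit separately and applying Khintchine's inequality gives

$$\mathfrak R_n(\mathcal H)\ge\frac{\mu}{2\sqrt2\,n}\sum_i\mathbb E\sqrt{n_i}.$$

By Hölder's inequality, $\mathbb E\sqrt{n_i}\ge(\mathbb En_i)^{3/2}/(\mathbb En_i^2)^{1/2}\gtrsim\sqrt{n/N}$.

For the third, let the input be uniform on chosen points $x_i\in V_i$, and put $\tau=\frac14\sqrt{N/n}$. Label $x_i$ by $G^{\xi_i}(x_i)$ with probability $\frac12+\tau$, and by the other value otherwise. A prediction at least as close to the wrong value as to the right one has conditional excess loss at least $\tau\mu$. Changing one bit changes the law of the sample by Kullback–Leibler divergence at most $16\tau^2n/N=1$. By Pinsker's inequality, for uniform $\xi$, each bit is misidentified with probability at least $(1-2^{-1/2})/2$. Average over the bits. ∎

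### B.2 A finite set of operations

Write $x=(\theta,z)\in\mathbb R^d\times\mathbb R$. By Perron's theorem (Schmidt, 1980), there are $\alpha\in(0,1)^d$ and $c_0>0$ such that

$$\operatorname{dist}_\infty(q\alpha,\mathbb Z^d)\ge c_0q^{-1/d}\qquad(q\ge1).$$

Put $\beta=(\sqrt5-1)/2$. The operations are the translations by $\pm e_1,\dots,\pm e_m$, $\pm(\alpha,0)$ and $\pm\beta e_m$, together with

$$\operatorname{fold}(\theta,z)=(\theta,-|z|),\qquad
\operatorname{notch}(\theta,z)=(\theta,\min\{z,\|\theta\|_\infty\}).$$

All are piecewise linear and non-expanding in the maximum metric.

We regard a translation as moving the origin while the data stay fixed. With the origin at $(p,c)$, the last two operations act on heights by

$$z\mapsto c-|z-c|,\qquad z\mapsto\min\{z,\ c+\|\theta-p\|_\infty\}.$$

**Moving the origin.** Let $\ell$ be a small positive integer power of $\beta$. The relation $\beta^2=1-\beta$ gives $\ell=A+B\beta$, where $A,B$ are signed Fibonacci numbers of size at most $1/\ell$. The origin can therefore descend by $\ell$ in at most $2/\ell$ operations. Interleaving upward and downward steps keeps it within distance 1 of its starting point.

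For $0\le i<\lfloor(c_0/2\ell)^d\rfloor$, let $p_i\in[0,1)^d$ be $i\alpha$ modulo $\mathbb Z^d$. These points are $2\ell$-separated. The origin passes between consecutive ones in at most $m$ operations.

**The cells.** Put $z_j=1-3j\ell$. For $0\le j<\lfloor1/(3\ell)\rfloor$, define

$$V_{ij}=\{\theta\in[0,1]^d:\|\theta-p_i\|_\infty\le\ell/4\}\times[z_j-\ell/4,\ z_j].$$

There are $N\asymp\ell^{-m}$ disjoint cells, each of volume at least $(\ell/4)^m$.

**The word.** Given bits $\xi_{ij}$, perform the following round for $j=0,1,\dots$ in turn.

1. For each $i$ with $\xi_{ij}=1$, notch at $(p_i,z_j-\ell)$.
2. Fold at height $z_j-\ell$.
3. Fold at height $z_{j+1}$.

The origin visits every $p_i$ and returns, so its path does not depend on $\xi$. The total length is $O(\ell^{-1}(\ell^{-d}+\ell^{-1}))=O(\ell^{-m})$.

We claim that, before round $j$, the cells in rows $j,j+1,\dots$ have not moved, and all earlier cells have heights in

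$$I_j=[z_j-2\ell,\ z_j-\ell].$$

Steps 1 and 2 fix every point of height at most $z_j-\ell$, so they affect only row $j$. A notch at $p_{i'}$ with $i'\ne i$ fixes $V_{ij}$.

Take $(\theta,z_j-t)\in V_{ij}$ and put $r=\|\theta-p_i\|_\infty$, so that $r,t\le\ell/4$. After step 2 its height is

$$z_j-\ell-r\quad\text{if }\xi_{ij}=1,\qquad\qquad z_j-2\ell+t\quad\text{if }\xi_{ij}=0.$$

Both values lie in $I_j$, and they differ by at least $\ell/2$. Step 3 reflects $I_j$ onto $I_{j+1}$ and fixes the later rows. This proves the claim by induction.

It follows that the final height on $V_{ij}$ depends on $\xi$ only through $\xi_{ij}$, and that its two values differ by at least $\ell/2$. Relative to the moving origin, all points of the cells remain in $D=[-3,3]^m$.

### B.3 Two generators

Follow each operation by coordinatewise clipping to $D$. This gives non-expanding self-maps $f_1,\dots,f_K$ of $D$ and does not change the trajectories above.

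Work on the cube $[-R,R]^m$ with $R=12K+3$. Let $a$ be translation by $12e_1$, followed by clipping to this cube. On $U=\bigcup_{i=1}^K(D+12ie_1)$, define

$$b(x+12ie_1)=f_i(x)\qquad(x\in D).$$

Distinct copies of $D$ are at distance at least $6=\operatorname{diam}D$, so $b$ is non-expanding on $U$. Extend each coordinate by McShane's formula

$$b_l(x)=\min_{y\in U}\{b_l(y)+\|x-y\|_\infty\},$$

and clip to $D$. The extension is non-expanding. It is piecewise linear, because the epigraph of each minimum is a projection of a finite union of polyhedra.

We have $f_i=b\circ a^i$ on $D$. Thus $F=\{a,b\}$ realizes all the words above at depth $O(\ell^{-m})$. Rescale the cube to $[0,1]^m$.

Lemma 1 now applies with $\mu\asymp\ell$ and $N\asymp\ell^{-m}$. Take $\ell^{-m}$ comparable to a sufficiently small multiple of $\min\{k,\varepsilon^{-m}\}$ or of $\min\{k,n\}$. This gives all the lower bounds.

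For the upper bounds, counting words and the Kolmogorov–Tikhomirov bound give entropy $O(\min\{k,\varepsilon^{-m}\})$. Apply (1) with $a=0$ if $k\le n$, and with $a=n^{-1/m}$ otherwise. ∎

### B.4 Proof of Remark 1

Every word in $f_1,\dots,f_K$ has the form $(\theta,z)\mapsto(\Theta(\theta),\zeta(\theta,z))$, where $\Theta$ acts coordinatewise by 1-Lipschitz maps. Rescale the last coordinate by $\kappa$. Increments then satisfy $|\Delta\zeta|\le\max\{\kappa\|\Delta\theta\|_\infty,|\Delta z|\}$, so every word has Euclidean Lipschitz constant at most $\sqrt{1+\kappa^2}$. The bounds in (2) change only by constants. ∎

## C Proof of Theorem 2

Write $\mathbb B_r$ for the closed Euclidean ball of radius $r$ about the origin of $\mathbb R^m$.

### C.1 A potential for contracting configurations

Let $J\subset I$ be finite sets. Let $z_i(t)\in\mathbb B_3$, for $i\in I$ and $0\le t\le T$, be points whose mutual distances do not increase with $t$. Let $I\supset I_1\supset\dots\supset I_T$ be nonempty, and choose tolerances $\tau_t\in(0,1]$. Define

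$$L_t(i)=\sum_{j\in J}\left(|z_i(t-1)-z_j(t-1)|^2-|z_i(t)-z_j(t)|^2\right),$$

$$\Delta_t=\max_{i\in I_t}|z_i(t)-z_i(t-1)|,\qquad w_t=\min\{1,\tau_t^2/\Delta_t^2\}.$$

For a fixed $i$, the sum of $L_t(i)$ telescopes. The next lemma bounds such sums when $i$ changes with time.

For $g\in\mathbb R^m$, let $\operatorname{Near}_t(g)$ be the set of $i\in I_t$ at which $|g-z_i(t-1)|^2$ is within $\tau_t$ of its minimum over $I_t$. For a unit vector $u$, let $\operatorname{Cap}_t(u)$ be the set of $i\in I_t$ at which $\langle u,z_i(t-1)\rangle$ is within $\tau_t$ of its maximum over $I_t$.

**Lemma 2.** *For any unit vectors $u_t$,*

$$\sum_tw_t\int_{\mathbb B_6}\min_{i\in\operatorname{Near}_t(g)}L_t(i)\,dg\le C_m|J|,\tag{5}$$

$$\sum_tw_t\,\tau_t^{d/2}\min_{i\in\operatorname{Cap}_t(u_t)}L_t(i)\le C_m|J|.\tag{6}$$

*Proof.* Regard the points as lying in $\mathbb R^m\times\{0\}\subset\mathbb R^{2m}$. For $j\in J$, consider

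$$\Psi^j=\int_{\mathbb R^{2m}}\exp\left(-\min_{i\in I_t}|G-z_i|^2+\tfrac12|G-z_j|^2\right)dG.$$

It lies in $[0,C_m]$, and shrinking $I_t$ cannot increase it. We bound its decrease during step $t$ from below.

Write $z_i,z_i'$ for the positions before and after the step. For $0\le\sigma\le1$, put

$$Z_i(\sigma)=\left((1-\sigma)z_i+\sigma z_i',\ \sqrt{\sigma(1-\sigma)}\,(z_i'-z_i)\right).$$

The squared distances between these points are affine in $\sigma$, hence nonincreasing. Also $|Z_i(\sigma)-Z_i(0)|=\sqrt\sigma\,|z_i'-z_i|$.

For $\beta\ge2$, define

$$S=\sum_{i\in I_t}e^{-\beta|G-Z_i|^2/2},\qquad
\pi_i=\frac{e^{-\beta|G-Z_i|^2/2}}S,\qquad
\Phi=S^{2/\beta}e^{|G-Z_j|^2/2}.$$

The integral of $\Phi$ is translation invariant, so in differentiating it we may assume $Z_j(\sigma)=0$. With $\bar Z=\sum\pi_iZ_i$, we have

$$\nabla_G\log(\Phi\pi_i)=2\bar Z-G+\beta(Z_i-\bar Z).$$

Since $\int\nabla_G(\Phi\pi_i)=0$, it follows that

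$$\int\Phi\pi_i\,(G-Z_i)=\int\Phi\pi_i\left(Z_i+(\beta-2)(Z_i-\bar Z)\right).$$

Consequently, for $0<\sigma<1$,

$$\begin{aligned}
\frac d{d\sigma}\int\Phi
&=2\sum_i\int\Phi\pi_i\langle G-Z_i,\dot Z_i\rangle\\
&=\int\Phi\left(\sum_i\pi_i\frac d{d\sigma}|Z_i-Z_j|^2
+\frac{\beta-2}2\sum_{i,l}\pi_i\pi_l\frac d{d\sigma}|Z_i-Z_l|^2\right).
\end{aligned}$$

Every term is nonpositive.

Return to the original coordinates. Keep only the first sum, and restrict to $G=(g,g')\in\mathbb B_6\times\mathbb B_1$ and $\sigma\le w_t/1600$. In this region $\Phi\ge e^{-121}$, and each $Z_i$ with $i\in I_t$ has moved by at most $\tau_t/40$. All the distances $|G-Z_i(0)|$ are at most 10. Hence any index nearest to $G$ at time $\sigma$ belongs to $\operatorname{Near}_t(g)$.

Integrate in $\sigma$, sum over $j$, and let $\beta\to\infty$. The weights $\pi_i$ do not depend on $j$ and concentrate on the nearest indices. The endpoint integrals converge to the values of $\Psi^j$. By Fatou's lemma, $\sum_j\Psi^j$ decreases by at least $c_m$ times the $t$-th term of (5). Summing over $t$ proves (5).

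For (6), let $z_*$ maximize $\langle u_t,z_i\rangle$ over $I_t$. Consider the points

$$g=z_*+au_t+p,\qquad1\le a\le2,\quad p\perp u_t,\quad|p|^2\le\tau_t.$$

They fill a subset of $\mathbb B_6$ of volume $c_m\tau_t^{d/2}$. For such $g$ we have $|g-z_*|^2\le a^2+\tau_t$, while points outside the cap have squared distance greater than $a^2+2\tau_t$. Thus $\operatorname{Near}_t(g)\subset\operatorname{Cap}_t(u_t)$, and (6) follows from (5). ∎

### C.2 Reduction to a recursion

Rescale so that $\mathcal X\subset\mathbb B_1$. Fix $k$ and an accuracy $\varepsilon_0\le1/2$, and put $\Lambda=\log(2k/\varepsilon_0)$.

Choose an $\varepsilon_0/k$-net $\mathcal D\subset F$ with $\log|\mathcal D|\lesssim\Lambda$. Replacing each letter of a word by a nearest member of $\mathcal D$ changes the word by at most $\varepsilon_0$. By Kirszbraun's extension theorem, followed by projection onto $\mathbb B_1$, the members of $\mathcal D$ extend to 1-Lipschitz maps $\mathbb R^m\to\mathbb B_1$.

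Given a ball, partition the words of length at most $k$ over $\mathcal D$ into as few classes as possible, so that words in one class differ by at most $\delta$ on that ball. Let $E(r,\delta)$ be the largest logarithm of the number of classes, over balls of radius $r$ centered in $\mathbb B_1$.

For small $\omega>0$, choose $M=M(\omega)\le C_m\omega^{-d}$ so that no $M$ points that are $\omega$-separated and have diameter at most 2 fit in a slab of width $\omega$.

**Lemma 3.** *For all sufficiently small $\omega$, and for $\varepsilon_0^2\le\delta\le r\le1$,*

$$E(r,\delta)\le C_\omega\Lambda^{s+1}(r/\delta)^s+M\,E(2\omega r,\delta/2).\tag{7}$$

*Proof of Theorem 2, given Lemma 3.* Since $s>d$, we can fix $\omega\le1/8$ with $M(4\omega)^s\le1/2$. Iterate (7) from $(1,\varepsilon_0)$ until $r<\delta$. Each iteration halves $\delta$ and at least halves $r/\delta$, so $\delta\ge\varepsilon_0^2$ at every application.

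The first terms on the right of (7) sum geometrically. At the end $E(r,\delta)\lesssim\Lambda$, as one sees by recording values on a net of bounded size. This last term has multiplicity $O(\varepsilon_0^{-s})$. Thus $E(1,\varepsilon_0)\lesssim\Lambda^{s+1}\varepsilon_0^{-s}$, which proves (3).

Counting words over $\mathcal D$ also gives entropy $O(k\Lambda)$. Covering the readouts as well, we get

$$\log N(\mathcal H_k,\varepsilon)\lesssim\min\{k,\varepsilon^{-s}\}\log^{m+1}(2k/\varepsilon).$$

Now (1) with $a=0$ gives (4). ∎

### C.3 Proof of Lemma 3

Constants may now depend on $\omega$. Rescale the given ball to have radius 1, and put $\varepsilon=c\delta/(r\Lambda)$ for a sufficiently small constant $c$. Set

$$\eta=\varepsilon^{2(m+2)/(m+9)},\qquad Q=\eta^3/\varepsilon.$$

Then $Q\le\eta\le\varepsilon$, and

$$\eta^{-d/2-1}/Q\;=\;\varepsilon^{-m}Q/\eta^2\;=\;\eta\,\varepsilon^{-d-2}\;=\;\varepsilon^{-s}.\tag{8}$$

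An *item* means $O(\Lambda)$ bits. We assign to each word a record consisting of $O(\varepsilon^{-s})$ items and at most $M$ classes counted by $E(2\omega r,\delta/2)$. We then show that words with the same record are close.

**Step 1: A moving frame.** Fix an $\varepsilon$-net $I$ of the ball, with $|I|\lesssim\varepsilon^{-m}$. The *particle* $x_i(t)$ is the image of $i\in I$ under the first $t$ letters.

Let $T$ be the last time at which some $M$ particles are $\omega$-separated. Such a time exists for small $\omega$ and $\varepsilon$. Call these particles the *core*, with index set $J$. The core is $\omega$-separated at every $t\le T$, so at those times it fits in no slab of width $\omega$. Until Step 6 we consider only $t\le T$.

We change coordinates by an isometry at each time, and write $f_t$ for the $t$-th letter in these coordinates. Keep one core particle at the origin, so that all particles lie in $\mathbb B_2$. Put

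$$v_t(x)=f_t(x)-x,\qquad\Theta_t(x)=\sum_{j\in J}|x-x_j(t)|^2,$$

$$L_t(x)=\Theta_{t-1}(x)-\Theta_t(f_t(x)),\qquad b_t=\sum_{j\in J}L_t(x_j(t-1)).$$

The last two quantities are nonnegative, and $\sum_tb_t\le C$ by telescoping. We claim that the coordinates can be chosen so that

$$|v_t(x)|\le C(L_t(x)+b_t)\qquad(x\in\mathbb B_3).\tag{9}$$

At time $t-1$, choose $m$ core particles, each at distance at least $\omega/2$ from the linear span of the preceding ones. They are the columns of a matrix $Y$ with $\|Y^{-1}\|\le C$. Their images form a matrix $Y'$ with $\|Y'^\top Y'-Y^\top Y\|\le Cb_t$. By polar decomposition, $Y'Y^{-1}$ is within $Cb_t$ of an orthogonal matrix. Choose the coordinates at time $t$ to make that matrix the identity.

For each column $y$ of $Y$, we now have $|f_t(y)-y|\le Cb_t$. Polarization gives $\langle f_t(x),f_t(y)\rangle=\langle x,y\rangle+O(L_t(x)+b_t)$. Hence $|Y^\top v_t(x)|\le C(L_t(x)+b_t)$, which proves (9).

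**Step 2: The total interior motion.** Let $h_t(u)=\max_i\langle u,x_i(t)\rangle$. Define

$$\Omega_t=\{x:\langle u,x\rangle\le h_{t-1}(u)-\eta/2\text{ for all unit }u\},\qquad
a_t=\max_{\Omega_t}|v_t|.$$

Call a letter *large* if it moves some particle by at least $\eta$, and *small* otherwise. We show that

$$\#\{\text{large letters}\}\lesssim\eta^{-d/2-2},\qquad
\sum_{t\text{ small}}a_t\lesssim\eta^{-d/2-1}.\tag{10}$$

For a large letter, let $x$ be a particle of largest displacement, and write $v_t(x)=-\Delta u$ with $|u|=1$. If a particle $y$ satisfies $\langle u,y-x\rangle\ge-\Delta/4$, then

$$|y-f_t(x)|^2\ge|y-x|^2+\Delta^2/2\ge|f_t(y)-f_t(x)|^2+\Delta^2/2.$$

Thus $|v_t(y)|\ge c\Delta^2$, and (9) gives $L_t(y)\ge c\Delta^2-b_t$. Apply (6) with $I_t=I$, $u_t=u$ and $\tau_t=\Delta/4$. Since $\Delta\ge\eta$ and $\sum b_t\le C$, this gives the first bound.

For a small letter, take $x\in\Omega_t$ with $v_t(x)=-a_tu$ and $|u|=1$. Non-expansion implies $\langle v_t(x)-v_t(y),x-y\rangle\le0$, so

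$$a_t\langle u,y-x\rangle\le|v_t(y)|\,|x-y|.$$

Every particle $y$ with $\langle u,y\rangle\ge h_{t-1}(u)-\eta/4$ therefore has $L_t(y)\ge c\eta a_t-b_t$. Applying (6) with $\tau_t=\eta/4$ gives the second bound.

**Step 3: Copies that stay inside.** Give each particle a *ghost* $y_i$, initially equal to $x_i(0)$. Ghosts move under the same letters, with the following additional rule.

At time 0 and after each letter, check whether some ghost and some unit vector $u$ satisfy $\langle u,y_i\rangle>h_t(u)-\eta$. If so, project all ghosts onto the half-space

$$\{y:\langle u,y\rangle\le h_t(u)-2\eta\}.$$

Call this a *push*, and repeat until no violation remains. Letters and pushes are non-expanding, so distances between ghosts never increase.

If a push moves a point $y$ a distance $\lambda>0$ to $y'$, then for every $z$,

$$|y'-z|^2-|y-z|^2=2\lambda\left(\langle u,z\rangle-h_t(u)+2\eta\right)-\lambda^2.\tag{11}$$

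For any particle $z$, this is at most $4\eta\lambda$. For the lowest core particle in direction $u$, it is at most $-2(\omega-2\eta)\lambda$. Since $\eta$ is small, the push decreases $\Theta_t(y)$ by at least $\omega\lambda$.

Letters do not increase $\Theta$ along a trajectory. Hence each ghost is pushed a total distance at most $C$. In particular, the repetition terminates. By (11), at every moment,

$$|x_i-y_i|^2\le4\eta\cdot(\text{distance that ghost }i\text{ has been pushed})\le C\eta.\tag{12}$$

The ghosts therefore stay in $\mathbb B_{5/2}$.

The ghost of the lowest core particle lies at least $\omega/2$ below the hyperplane of a push. Thus:

> (∗) A ghost pushed a distance $\lambda$ loses at least $\omega\lambda$ in squared distance to some core ghost.

Apply (6) to the ghosts, treating each letter and each push as one step. For a push with largest displacement $\Delta\ge\eta$, use tolerance $\Delta/2$. By (∗), its term in (6) is at least $c\eta^{d/2+1}$. The number of pushes is therefore $O(\eta^{-d/2-1})$.

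**Step 4: Sampling the letters.** Put $\rho=Q\varepsilon^m/k^2$. Each $f_t$ is a rescaled member of $\mathcal D$ composed with two isometries. Rounding the isometries gives a map $\hat v_t$ that is specified by one item and satisfies $|\hat v_t-v_t|\le\rho$ on $\mathbb B_3$. Round each push to the same accuracy.

For a large letter, set $q_t=1$. For a small letter, let $q_t$ be the least multiple of $1/k$ exceeding $a_t/Q$, capped at 1. Keep letter $t$ with probability $q_t$, independently. By (8) and (10), the expected number kept is $O(\varepsilon^{-s})$.

Give each index a *replica* $\tilde y_i$, with the same starting point as its ghost. Replicas undergo all rounded pushes and ignore discarded letters. At a kept letter they move by

$$\tilde y_i\longmapsto\tilde y_i+\hat v_t(\tilde y_i)/q_t.$$

Call $i$ *bad* if $|\tilde y_i-y_i|$ ever exceeds $\eta/2$.

Fix $i$, and stop the process when this first happens. Before stopping, the replica lies in $\Omega_t$ just before letter $t$. Its next position has conditional mean $f_t(\tilde y_i)+O(\rho)$ and conditional variance

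$$(q_t^{-1}-1)|\hat v_t(\tilde y_i)|^2\le Q|v_t(\tilde y_i)|+Ck\rho.$$

Let $A=\mathbb E\sum_t|v_t(\tilde y_i)|$, where the sum runs up to the stopping time and the replica is evaluated just before each letter. In the two estimates below, the rounding errors from all letters and pushes total $O(Q)$.

First follow $\Theta(\tilde y_i)\ge0$. Exact pushes do not increase it. Apart from rounding, a letter changes its conditional expectation by at most $-L_t(\tilde y_i)+MQ|v_t(\tilde y_i)|$. Together with (9), this gives $A\le C+CQA$. Since $Q$ is small, $A\le C$.

Next follow $|\tilde y_i-y_i|^2$. Exact letters and pushes do not increase it, so its expectation at the stopping time is at most $QA+O(Q)=O(Q)$. By Markov's inequality, $i$ is bad with probability $O(Q/\eta^2)$.

By (8), the expected number of bad indices is $O(\varepsilon^{-s})$. Fix an outcome with $O(\varepsilon^{-s})$ bad indices and $O(\varepsilon^{-s})$ kept letters.

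Record the index of the particle at the origin and the bad indices. Also record, in order, the rounded pushes and the pairs $(\hat v_t,q_t)$ of the kept letters. These $O(\varepsilon^{-s})$ items determine all replica trajectories.

**Step 5: Merging.** Initially all indices that are not bad are *active*, and each represents itself. Immediately before each push, and once more at the end of time $T$, do the following.

1. Retire every active index whose ghost has been pushed a total distance greater than $\varepsilon^2/(4\eta)$. Record the index and the moment of retirement.
2. While two active replicas are within $5\varepsilon$, deactivate the one that represents fewer indices, and let the other represent those indices too. Use a fixed rule for all choices and ties.

The record determines this procedure.

After part 1, (12) gives $|x_i-y_i|\le\varepsilon$ for active $i$, and hence $|x_i-\tilde y_i|\le3\varepsilon/2$. Merged particles are therefore within $8\varepsilon$ of each other, and they remain so. Each change of representative at least doubles the number of indices represented. So, from time $T$ onward, every particle that is not bad is within $8\varepsilon\log_2|I|$ of its last representative.

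It remains to count retirements. At the start of a push, the active ghosts are $4\varepsilon$-separated. Each moves at most $\varepsilon+2\eta\le3\varepsilon$ in a common direction, so they stay $\varepsilon$-separated throughout the push.

Subdivide every push into projections onto parallel half-spaces whose levels decrease by at most $\zeta=\varepsilon^2/20$. Apply (5) to this refined ghost trajectory, with the active sets as the $I_t$ and with tolerance $\zeta$. Stop if no active index remains.

Suppose that an active ghost $y_i$ moves in one of these projections. Take

$$g=y_i+au+p,\qquad1\le a\le2,\quad p\perp u,\quad|p|\le\varepsilon/4.$$

For any other active ghost $y_l$, we have $\langle u,y_l-y_i\rangle\le\zeta$. Hence

$$|g-y_l|^2-|g-y_i|^2\ge|y_l-y_i|^2-\tfrac\varepsilon2|y_l-y_i|-4\zeta>\zeta.$$

So $\operatorname{Near}(g)=\{i\}$ on a set of volume $c\varepsilon^d$, and these sets are disjoint for different $i$. Statement (∗) also holds for each of the subdivided projections.

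It follows from (5) that the total distance through which active ghosts are pushed, summed over all of them, is $O(\varepsilon^{-d})$. Each retired index accounts for at least $\varepsilon^2/(4\eta)$ of this total. By (8), there are $O(\eta\varepsilon^{-d-2})=O(\varepsilon^{-s})$ retirements.

**Step 6: The rest of the word.** For every bad or retired index, record the value of the entire word at that index, to accuracy $\varepsilon$. Record also the coordinate isometry at time $T$, to accuracy $\varepsilon$. The record now determines the time-$T$ position of every active particle within $C\varepsilon$, in the fixed coordinates.

If the word continues, record letter $T+1$. By the definition of $T$, fewer than $M$ balls of radius $\omega$, centered at particles, cover all particles at time $T+1$. Record their centers to accuracy $\varepsilon$. The corresponding balls of radius $2\omega$ contain the predicted positions of the active particles. On each of these balls, record the class of the remaining word, at accuracy $\delta/2$ in the original scale.

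Consider two words with the same record. In the original scale, they differ by $O(r\varepsilon)$ at bad and retired indices, and by at most $\delta/2+O(r\varepsilon)$ at active indices. They have the same representatives. Since $I$ is an $\varepsilon$-net, they differ on the whole ball by at most

$$\delta/2+Cr\varepsilon\log(1/\varepsilon)\le\delta,$$

provided $c$ is small enough. The logarithm of the number of records is at most $C\Lambda\varepsilon^{-s}+M\,E(2\omega r,\delta/2)$. This proves (7). ∎

## D Proof of Proposition 3

Let $\alpha$ be small, with $\alpha^{-2}$ an integer. Choose $N\asymp\alpha^{-d}$ unit vectors with pairwise angles at least $6\alpha$, whose angles $\vartheta_i$ with $e_1$ lie in $[\pi/4,3\pi/4]$. Fix signs $\xi_i$, and put

$$\lambda=\frac{\sin\alpha}{\sin(\alpha+\alpha^3)}\in\left[\frac1{1+\alpha^2},\,1\right).$$

**Moving one point.** We use $\alpha^{-2}$ rounds. In each round, every point is moved once, within the plane spanned by itself and $e_1$.

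Suppose that all points have norm $r$ at the start of a round, and that point $i$ has angle $\vartheta$. Let $u$ be the unit vector at angle $\vartheta-\xi_i\alpha$ in its plane. Project onto the half-space

$$\{x:\langle u,x\rangle\le b\},\qquad b=\lambda r\cos(\alpha+\alpha^3).$$

By the choice of $\lambda$, point $i$ acquires norm $\lambda r$ and angle $\vartheta+\xi_i\alpha^3$.

No point turns by more than $\alpha$ over all rounds. Every other point therefore makes an angle of at least $3\alpha$ with $u$. Such a point stays fixed, because

$$r\cos3\alpha\le r(1-4\alpha^2)\le r(1-\alpha^2)(1-2\alpha^2)\le b.$$

After $N\alpha^{-2}$ projections, point $i$ has norm $\lambda^{\alpha^{-2}}\ge1/e$ and angle $\vartheta_i+\xi_i\alpha$. Its first coordinate depends only on $\xi_i$. The two possible values differ by at least $2e^{-1}\sin\vartheta_i\sin\alpha\ge\alpha/2$.

**Realization by layers.** Let $P_t$ be the $t$-th projection, with parameters $u_t,b_t$. Choose an orthogonal matrix $U_t$ with first row $-u_t^\top$, and set

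$$A_t(x)=\tfrac14\bigl(U_tx+(b_t,2,\dots,2)\bigr),\qquad
A_0(x)=\tfrac14\bigl(x+(2,\dots,2)\bigr).$$

On $\mathbb B_1$ we have $\operatorname{clip}\circ A_t=A_t\circ P_t$. The layers $\operatorname{clip}\circ A_tA_{t-1}^{-1}$ belong to $F$, and they carry out the projections on the inputs placed by $A_0$. One more layer returns to the coordinates $A_0$.

Lemma 1 now applies to singletons, with $\mu=\alpha/8$, $N\asymp\alpha^{-(m-1)}$ and depth $O(\alpha^{-(m+1)})$. Taking $\alpha\asymp\varepsilon$ gives the entropy bound. Taking $\alpha\asymp k^{-1/(m+1)}$, with $P$ uniform on the inputs, gives

$$\mathfrak R_n(\mathcal H_k)\gtrsim\alpha\sqrt{N/n}\asymp k^{1/2-2/(m+1)}/\sqrt n.\qquad∎$$
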